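\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=red]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\sR}{\mathsf R}
\newcommand{\1}{\mathbf 1}
\newcommand{\DGW}{\mathcal D}
\newcommand{\MGW}{\mathcal M}
\newcommand{\Cov}{\mathcal N}
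\newcommand{\eps}{\varepsilon}
\newcommand{\Pair}[2]{\left\langle #1,#2\right\rangle}

\title[Gromov--Wasserstein convergence uniformly in the order]{Empirical Gromov--Wasserstein Convergence\\ Uniformly in the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

\begin{abstract}
For fixed integers $r,k\ge1$, the plug-in estimator of the powered $(2r,2k)$-Gromov--Wasserstein functional is known to converge at the rate $n^{-2/\max\{d,4\}}$, up to a logarithm, where $d$ is the smaller ambient dimension. We ask which rate holds for infinitely many orders at once. For supports of diameter at most one, $d\ge3$, and an arbitrary infinite set of orders, we show that there are exactly two possibilities. The worst-case uniform error is of order $n^{-2/(2d-1)}$ if $\min\{r,k\}$ is bounded on the set, and of order $n^{-1/d}$ otherwise. The constants do not depend on the larger dimension, and no logarithm is lost. The upper bounds control the dual potentials through arrangements of random spheres. The lower bounds encode threshold graphs in pairs of points that almost realize the diameter.
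\end{abstract}

\maketitle

\section{Introduction}

\subsection{The even-order family}

Gromov--Wasserstein (GW) distances \cite{Memoli} compare two probability measures by the least distortion of pairwise distances that a coupling can achieve. For compactly supported $\mu$ on $\R^{d}$ and $\nu$ on $\R^{d'}$, with $d\le d'$, and integers $r,k\ge1$, the even-order functional is
\[
\DGW_{r,k}(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\iint\bigl(\|x-x'\|^{2k}-\|y-y'\|^{2k}\bigr)^{2r}\,d\pi(x,y)\,d\pi(x',y').
\]
We call $(r,k)$ its \emph{order}. Let $\widehat\mu_n,\widehat\nu_n$ be the empirical measures of independent i.i.d.\ samples $(X_i)$ and $(Y_i)$, and let $R$ bound the diameters of both supports. Paliy \cite{Paliy} proved that
\begin{equation}\label{eq:paliy}
R^{-4kr}\,\E\bigl|\DGW_{r,k}(\mu,\nu)-\DGW_{r,k}(\widehat\mu_n,\widehat\nu_n)\bigr|
\le C_{r,k,d,d'}\;n^{-2/(d\vee4)}(\log(en))^{\1_{\{d=4\}}},
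\end{equation}
extending the case $r=k=1$ of Zhang, Goldfeld, Mroueh, and Sriperumbudur \cite{ZhangEtAl}. Leung, Okada, and Wong then treated the usual $2$-GW distance \cite{LOW1}, and afterwards the $(p,q)$-GW distances for all real $p>0$ and $q\ge1$ \cite{LOW2}. The last paper also shows that \eqref{eq:paliy} is sharp up to the logarithm, and it allows the second space to be any compact metric space with polynomial covering numbers.

In all of these results the exponents are fixed, and the constant depends on them and on the larger space. But the integrand of $R^{-4kr}\DGW_{r,k}$ takes values in $[0,1]$ at every order, and the rate in \eqref{eq:paliy} is the same at every order. This suggests a question of Glivenko--Cantelli type: \emph{does one pair of samples estimate the whole normalized family, and at what rate?} A uniform bound would remain valid when the order grows with $n$ or is selected from the data.

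The existing proofs do not show that the uniform error tends to zero. They rest on Lipschitz and semiconcavity constants that blow up with the order. This reflects a real degeneration, since the integrands have discontinuous limits as $r$ or $k$ grows. We show that uniform convergence nevertheless holds, and that its rate is different from \eqref{eq:paliy}.

\subsection{Notation}

We put $\N=\{1,2,\dots\}$, $[m]=\{1,\dots,m\}$, $u_\pm=\max\{\pm u,0\}$, and $\Pair{\mu}{f}=\int f\,d\mu$. Probability measures on $E$ form the set $\cP(E)$, and couplings form the set $\Pi(\mu,\nu)$. The covering number $\Cov(\eps,\cF)$ always refers to the supremum norm. A set is \emph{$\eps$-separated} if distinct points are at distance at least $\eps$. We write
\[
F_{r,k}(a,b):=(a^k-b^k)^{2r},
\]
so that the GW integrand is $F_{r,k}(\|x-x'\|^2,\|y-y'\|^2)$. Unless subscripts indicate otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and on the number $L$ of Theorem~\ref{thm:main}.

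\subsection{Main Result}

By homogeneity we take $R=1$. For $I\subset\N^2$ define
\[
\cE_n(I;d,d'):=\sup_{\mu,\nu}\ \E\sup_{(r,k)\in I}\bigl|\DGW_{r,k}(\mu,\nu)-\DGW_{r,k}(\widehat\mu_n,\widehat\nu_n)\bigr|,
\]
where $\mu\in\cP(\R^d)$ and $\nu\in\cP(\R^{d'})$ have supports of diameter at most one. Finite sets $I$ are covered by \eqref{eq:paliy}. The following theorem covers all the others.

\begin{theorem}\label{thm:main}
Let $d\ge3$, let $I\subset\N^2$ be infinite, and put $L:=\sup_{(r,k)\in I}(r\wedge k)$. For all $n\ge n_0(d,L)$,
\[
\sup_{d'\ge d}\cE_n(I;d,d')\asymp
\begin{cases}
n^{-2/(2d-1)}, & L<\infty,\\[1mm]
n^{-1/d}, & L=\infty.
\end{cases}
\]
For each such $n$, the lower bound is witnessed by a single order $(r,k)\in I$. It holds already for $d'=d+1$ if $L=\infty$, and already for $d'=d$ if $L<\infty$ and $k$ is unbounded on $I$.
\end{theorem}

Thus the dimension in the rate $n^{-2/d}$ becomes $2d-1$ when one index is allowed to be large, and $2d$ when both are large together. In particular, for $d\ge3$ and fixed $r$, the best constant in \eqref{eq:paliy} tends to infinity with $k$. For two measures on $\R^3$, each $\DGW_{1,k}$ is estimated at the parametric rate $n^{-1/2}$, whereas the worst-case rate over all $k$ is $n^{-2/5}$. For measures on $\R^3$ and $\R^4$, the worst-case rate over all $(r,k)$ is $n^{-1/3}$.

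\begin{remark}
For $d\le2$ the proof gives $\cE_n(\N^2;d,d')\lesssim n^{-1/2}\log^2(en)$, so uniformity costs at most logarithms. All our upper bounds remain true, with the same proof, when $\nu$ lives on an arbitrary compact metric space of diameter at most one.
\end{remark}

\begin{remark}
The lower bounds concern the plug-in estimator, and the extremal measures and orders depend on $n$. When $k$ is bounded on $I$, our example also lets $d'$ grow with $n$. We do not determine the rate for every individual pair $(d,d')$. For instance, for $I=\N^2$ and $d'=d$ the theorem only places it between $n^{-2/(2d-1)}$ and $n^{-1/d}$.
\end{remark}

\subsection{Proof Strategy}

Put $s:=d-\frac12$ if $L<\infty$ and $s:=d$ if $L=\infty$, so that the claimed rate is $n^{-1/s}$.

\begin{enumerate}[label=(\roman*), leftmargin=2.5em]
\item \emph{Linearize while keeping the marginals.} We compare the sample sizes $n$ and $2n$ by means of Kantorovich potentials. The relevant costs are averages of the integrand against a measure whose first marginal is at most twice the pooled empirical measure $\lambda$. It suffices to show that their potentials have entropy $O(\eps^{-s})$.

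\item \emph{Change the metric.} At every order, the potentials are $4$-Lipschitz with respect to the probability that a suitable random sphere, with center drawn from $\lambda$, separates two points. This pseudometric has packing numbers $O(\eps^{-d})$, which gives $s=d$.

\item \emph{Recover one smooth direction.} If $r\wedge k$ is bounded, the difficult points are those almost at distance one from a noticeable part of $\lambda$. We approximate them by about $\eps^{1-d}$ short segments normal to random spheres. The potentials are semiconcave along these segments, so each segment contributes entropy $O(\eps^{-1/2})$.

\item \emph{Realize threshold graphs.} High powers of distances in a subset of $\R^{d}$ of diameter at most one can imitate $d-1$ threshold coordinates and one continuous amplitude. At accuracy $1/m$ this distinguishes $m^{d-1/2}$ points. When both indices are large, the integrand also detects a sharp cutoff in distance, which gives $m^d$ points. A counting argument shows that two samples that are small compared with the number of points cannot be aligned.
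\end{enumerate}

Section~\ref{sec:prelim} gathers the tools. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. The two packing lemmas are proved in Appendix~\ref{app:packing}.

\section{Background and preliminaries}\label{sec:prelim}

\subsection{Reduction to optimal transport}

Let $\cX,\cY$ be finite sets and let $\Gamma$ be a real function on $(\cX\times\cY)^2$. For $\gamma\in\cP(\cX\times\cY)$ set
\[
c_\gamma(x,y):=\int\Gamma(x,y;x',y')\,d\gamma(x',y'),
\qquad
\DGW_\Gamma(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\iint\Gamma\,d\pi\,d\pi .
\]
A pair $(\phi,\psi)$ is \emph{$c$-conjugate} if $\phi(x)=\min_y\{c(x,y)-\psi(y)\}$ and $\psi(y)=\min_x\{c(x,y)-\phi(x)\}$. The next lemma is a variant of the local duality of \cite[Proposition 2.1]{LOW2}. We need to know the marginals of $\gamma$, and we give a short fixed-point proof.

\begin{lemma}\label{lem:compare}
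Let $\Gamma$ be symmetric with values in $[0,1]$. For any $\mu_1,\mu_2\in\cP(\cX)$ and $\nu_1,\nu_2\in\cP(\cY)$ there are $\gamma\in\Pi\bigl(\frac{\mu_1+\mu_2}2,\frac{\nu_1+\nu_2}2\bigr)$ and a $c_\gamma$-conjugate pair with $|\phi|,|\psi|\le1$ such that
\[
\DGW_\Gamma(\mu_1,\nu_1)-\DGW_\Gamma(\mu_2,\nu_2)\le2\Pair{\mu_1-\mu_2}{\phi}+2\Pair{\nu_1-\nu_2}{\psi}.
\]
\end{lemma}

\begin{proof}
Let $\pi_2$ be optimal for $\DGW_\Gamma(\mu_2,\nu_2)$. Send each $\pi\in\Pi(\mu_1,\nu_1)$ to the set of optimal transport plans in $\Pi(\mu_1,\nu_1)$ for the cost $c_{(\pi+\pi_2)/2}$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $\pi_1$. Put $\gamma=(\pi_1+\pi_2)/2$. Let $(\phi,\psi)$ be a conjugate optimal dual pair for $c_\gamma$ and $(\mu_1,\nu_1)$, normalized by $\max\psi=0$. As $0\le c_\gamma\le1$, both functions are bounded by one. By symmetry of $\Gamma$, the left-hand side is at most
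\[
\iint\Gamma\,d\pi_1d\pi_1-\iint\Gamma\,d\pi_2d\pi_2=2\int c_\gamma\,d(\pi_1-\pi_2).
\]
Now use $\phi(x)+\psi(y)\le c_\gamma(x,y)$, which is an equality $\pi_1$-almost everywhere.
\end{proof}

\subsection{Covering numbers}

The first bound is Maurey's sampling argument. The second is a rescaled form of Bronshtein's theorem \cite{Bronshtein}; compare \cite[Lemma 2.2]{Paliy}.

\begin{lemma}\label{lem:costs}
If $|\Gamma|\le1$ and $N=|\cX||\cY|$, then for $0<\eps\le1$,
\[
\log\Cov\bigl(\eps,\{c_\gamma:\gamma\in\cP(\cX\times\cY)\}\bigr)\lesssim\eps^{-2}\log^2(2N).
\]
\end{lemma}

\begin{proof}
Let $\gamma'$ be the empirical measure of $j=\lceil4\eps^{-2}\log(2N)\rceil$ independent draws from $\gamma$. By Hoeffding's inequality and a union bound, $\|c_\gamma-c_{\gamma'}\|_\infty\le\eps$ with positive probability. There are at most $N^j$ possible measures $\gamma'$.
\end{proof}

\begin{lemma}\label{lem:bron}
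Let $D\subset\R^j$ be convex with diameter at most $\sqrt j$. Let $\cF$ consist of the functions $D\to[-M,M]$ that are minima of finitely many $C^2$ functions whose gradients and Hessians have norm at most $\beta$ on $D$. Then, for $0<\eps\le1$,
\[
\log\Cov(\eps,\cF)\lesssim_{j,M}(\beta/\eps)^{j/2}+\log(e/\eps).
\]
\end{lemma}

\begin{proof}
Fix $x_0\in D$. For $\phi\in\cF$, the function $\frac12\|x-x_0\|^2-(\phi(x)-\phi(x_0))/\beta$ is convex, is $(1+\sqrt j)$-Lipschitz, and vanishes at $x_0$. It extends with these properties to the ball of radius $\sqrt j$ about $x_0$. Bronshtein's theorem bounds the entropy of such functions at scale $\delta$ by $C_j\delta^{-j/2}$. Take $\delta=\eps/(2\beta)$ and discretize $\phi(x_0)$.
\end{proof}

\subsection{Random ranges and packing}

A \emph{range} in $\R^d$ is a closed half-space or a ball $\{z:\|z-x_0\|^2\le\tau\}$; the latter is empty if $\tau<0$. A random range $\sR$ defines the pseudometric
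\[
\rho(z,\tilde z):=\Prob(\sR\text{ contains exactly one of }z,\tilde z).
\]
The \emph{pattern} of $z$ with respect to a list of ranges $(\sR_i)$ is the vector $(\1_{\{z\in\sR_i\}})_i$. The following is Haussler's packing lemma \cite{Haussler}, in the form used in \cite{Mustafa}.

\begin{lemma}\label{lem:packing}
There is $C_d\ge1$ with the following property. Let $0<\eps\le1$, let $Z\subset\R^d$ be finite and $\eps$-separated for $\rho$, and put $m=\lceil C_d/\eps\rceil$. Then the expected number of distinct patterns of points of $Z$, with respect to $m$ independent copies of $\sR$, is at least $|Z|/2$. In particular, $|Z|\lesssim_d\eps^{-d}$.
\end{lemma}

We also need a version for points that lie on a random sphere and are missed by few balls. It is modeled on the shallow packing lemma \cite{DEG,Mustafa}.

\begin{lemma}\label{lem:shallow}
Let $d\ge2$. Let $B$ be a random ball whose parameter $\tau$ has a density given its center, and let $H$ be a random half-space whose offset has a density given its normal. Let $\sR$ be $B$ or $H$ with equal probability, and put $w(z):=\Prob(z\notin B)$. Suppose that $0<\eps\le\omega\wedge1$, and that $Z_B\subset\partial B\cap\{w\le\omega\}$ is a finite $\eps$-separated set depending measurably on $B$. Then
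\[
\E|Z_B|\lesssim_d\omega\,\eps^{1-d}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:packing}.

\section{Proof of the upper bounds}\label{sec:upper}

Let $\cX\subset\R^d$ and $\cY\subset\R^{d'}$ be finite sets of diameter at most one, and let $\lambda\in\cP(\cX)$. We denote by $\cF_{r,k}(\lambda)$ the class of restrictions to $\cX$ of the functions
\begin{equation}\label{eq:potential}
\phi(z)=\min_{y\in\cY}\{c_\gamma(z,y)-\psi(y)\},
\qquad
c_\gamma(z,y)=\int F_{r,k}(\|z-x'\|^2,\|y-y'\|^2)\,d\gamma(x',y'),
\end{equation}
where $|\psi|\le1$ and $\gamma\in\cP(\cX\times\cY)$ has first marginal at most $2\lambda$. We shall use that \eqref{eq:potential} makes sense for all $z\in\R^d$.

\subsection{Reduction to an entropy estimate}

As in \cite{HSM,ZhangEtAl,Paliy}, only the potentials on the smaller space have to be covered.

\begin{proposition}\label{prop:reduction}
Let $s\ge1$. Suppose that $\log\Cov(\eps,\cF_{r,k}(\lambda))\le C_0\eps^{-s}$ for all $\cX,\cY,\lambda$ as above, all $(r,k)\in I$ and all $0<\eps\le1$. Then
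\[
\cE_n(I;d,d')\lesssim_{C_0,s}n^{-1/s}+n^{-1/2}\log^2(en).
\]
\end{proposition}

\begin{proof}
Write $D_n(r,k)=\DGW_{r,k}(\widehat\mu_n,\widehat\nu_n)$. For each order, $D_n(r,k)\to\DGW_{r,k}(\mu,\nu)$ almost surely \cite{Memoli,LOW2}. Since $I$ is countable, we may telescope along $n,2n,4n,\dots$. It therefore suffices to prove the stated bound for $\E\sup_I|D_n-D_{2n}|$.

\textbf{Step 1: symmetrization.} Let $\xi_1,\dots,\xi_n$ be independent random signs, and exchange $(X_i,Y_i)$ with $(X_{n+i},Y_{n+i})$ when $\xi_i=-1$. This changes neither the law of the data nor $D_{2n}$. Condition on the original data, let $\cX,\cY$ be the sets of observed values, and put $\lambda=\widehat\mu_{2n}$. After the exchange, the empirical measure of the first $n$ points in $\cX$ is
\[
\lambda+\frac1{2n}\sum_{i=1}^n\xi_i(\delta_{X_i}-\delta_{X_{n+i}})\le2\lambda,
\]
and the same formula holds on $\cY$.

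\textbf{Step 2: finitely many orders.} The sets $\{(a,b,t)\in[0,1]^3:|a^k-b^k|^{2r}>t\}$, with real parameters $r,k\ge1$, form a definable family in the real exponential field. That structure is o-minimal \cite{Wilkie}, so the family has finite VC dimension \cite{Laskowski}. Apply the Sauer--Shelah lemma to the at most $(2n)^4(n+1)$ triples $(\|x-x'\|^2,\|y-y'\|^2,j/n)$. We obtain $I_0\subset I$ with $\log|I_0|\lesssim\log(en)$ such that, on $(\cX\times\cY)^2$, every integrand with order in $I$ is within $1/n$ of one with order in $I_0$.

\textbf{Step 3: chaining.} Let $\mathcal H\subset[-4,4]^n$ be the set of vectors
\[
h_i=\phi(X_i)-\phi(X_{n+i})+\psi(Y_i)-\psi(Y_{n+i}),
\]
where $(\phi,\psi)$ is bounded by one and $c_\gamma$-conjugate, for some order in $I_0$ and some $\gamma$ with first marginal at most $2\lambda$. This set does not depend on the signs. Lemma~\ref{lem:compare}, applied in both directions to the exchanged data, gives
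\[
\sup_I|D_n-D_{2n}|\le\frac2n+\sup_{h\in\mathcal H}\Bigl|\frac1n\sum_i\xi_ih_i\Bigr|.
\]
Here $\phi\in\cF_{r,k}(\lambda)$, and $\psi$ is a $1$-Lipschitz function of each of $\phi$ and $c_\gamma$ in the supremum norm. The hypothesis and Lemma~\ref{lem:costs} therefore give $\log\Cov(\eps,\mathcal H)\lesssim_{C_0,s}\eps^{-s}+\eps^{-2}\log^2(en)$. By Dudley's inequality \cite{vdVW}, the last supremum has expectation at most a constant times
\[
\alpha+\frac1{\sqrt n}\int_\alpha^4\bigl(\eps^{-s/2}+\eps^{-1}\log(en)\bigr)\,d\eps
\]
for any $\alpha\in(0,1]$. Choose $\alpha=n^{-1/s}$.
\end{proof}

\subsection{Entropy at an arbitrary order}

\begin{proposition}\label{prop:all}
For all $r,k\ge1$ and $0<\eps\le1$, we have $\log\Cov(\eps,\cF_{r,k}(\lambda))\lesssim_d\eps^{-d}$.
\end{proposition}

\begin{proof}
The function $g(a):=\frac12\bigl(1+a^{2rk}-(1-a^k)^{2r}\bigr)$ is a continuous distribution function on $[0,1]$. For $a,b\in[0,1]$ we have $|a^k-b^k|\le a^k\vee(1-a^k)$, and hence $|\partial_aF_{r,k}(a,b)|\le2g'(a)$. Let $\sR$ be the ball whose center has law $\lambda$ and whose parameter $\tau$ is independent with distribution function $g$. For $x,\tilde x\in\cX$,
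\[
|c_\gamma(x,y)-c_\gamma(\tilde x,y)|\le4\int\bigl|g(\|x-x'\|^2)-g(\|\tilde x-x'\|^2)\bigr|\,d\lambda(x')=4\rho(x,\tilde x).
\]
So every $\phi\in\cF_{r,k}(\lambda)$ is $4$-Lipschitz for $\rho$, and $|\phi|\le2$.

Let $Z_j$ be a maximal $2^{-j}$-separated subset of $\cX$. By Lemma~\ref{lem:packing}, $|Z_j|\lesssim_d2^{jd}$. Record the integers $\lfloor2^j\phi(x)\rfloor$ for $x\in Z_j$ and $0\le j\le J$. Each of them has a bounded number of possible values once the records at earlier levels are known. Hence there are at most $\exp(C_d2^{Jd})$ records, and a record determines $\phi$ up to $O(2^{-J})$. Take $2^{-J}$ to be a small multiple of $\eps$.
\end{proof}

\subsection{Entropy when one index is bounded}

When $r\wedge k$ is bounded, the integrand is sensitive to $\|x-x'\|$ only near $1$ and near $0$.

\begin{lemma}\label{lem:split}
Let $r\wedge k\le L<\infty$. There are $\kappa\ge1$, $\sigma\in[\kappa^{-1/2},1]$ and a decomposition
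\[
F_{r,k}(\|z\|^2,b)=F_0(b)+F_1(\|z\|^2,b)+F_2(z,b),\qquad z\in\R^d,\ b\in[0,1],
\]
such that $|F_0|\le1$, the functions $F_1,F_2$ are $C^2$ in their first argument, and for $j=0,1,2$,
\[
|\partial_a^jF_1(a,b)|\lesssim\kappa^je^{\kappa(a-1)}\quad(0\le a\le1+3/\kappa),
\qquad
\|\nabla_z^jF_2(z,b)\|\lesssim\sigma^{-j}e^{-\|z\|/\sigma}\quad(z\in\R^d).
\]
\end{lemma}

\begin{proof}
If $r\le L$, take $\kappa=k$, $\sigma=1$, $F_0=b^{2rk}$ and $F_2=0$. Then $F_1$ is a combination of $a^k,a^{2k},\dots,a^{2rk}$ with bounded coefficients, and the estimate follows from $a\le e^{a-1}$.

Otherwise $k\le L<r$, so $r\ge2$. Take $\kappa=2rk$, $\sigma=r^{-1/(2k)}$, $F_0=0$, and
\[
F_1(a,b)=(a^k-b^k)_+^{2r},\qquad F_2(z,b)=(b^k-\|z\|^{2k})_+^{2r}.
\]
Differentiation gives $|\partial_a^jF_1|\le\kappa^ja^{\kappa-j}\lesssim\kappa^je^{\kappa(a-1)}$. In the variable $\zeta=z/\sigma$ we have $F_2=(b^k-\|\zeta\|^{2k}/r)_+^{2r}$. Its $\zeta$-derivatives of order at most two are bounded by a constant times
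\[
(1+\|\zeta\|)^{4k}\bigl(1-\|\zeta\|^{2k}/r\bigr)_+^{2r-2}\le(1+\|\zeta\|)^{4k}e^{-\|\zeta\|^{2k}}\lesssim e^{-\|\zeta\|}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:one}
If $d\ge2$ and $r\wedge k\le L<\infty$, then $\log\Cov(\eps,\cF_{r,k}(\lambda))\lesssim\eps^{-(d-1/2)}$ for $0<\eps\le1$.
\end{proposition}

\begin{proof}
We may assume that $\eps$ is small in terms of $d$ and $L$, and it is enough to cover at a radius $O(\eps)$. Let $\kappa,\sigma$ be as in Lemma~\ref{lem:split}, and split $c_\gamma(z,y)=c_0(y)+c_1(z,y)+c_2(z,y)$ accordingly.

If $\kappa\le\eps^{-1/4}$, apply Lemma~\ref{lem:bron} on the convex hull of $\cX$ with $\beta\asymp\kappa^2$. It gives entropy $O(\eps^{-3d/4})$, and $3d/4\le d-\frac12$. So assume $\kappa>\eps^{-1/4}$. Since $\eps$ is small,
\begin{equation}\label{eq:kappa}
\kappa\ge2,\qquad e^{-3\kappa/4}\le\eps/3,\qquad(\kappa\sigma)^{-1}\le\eps^{1/8}.
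\end{equation}

\textbf{Step 1: the random range.} Let $B$ be a ball with center of law $\lambda$ and an independent parameter $\tau$ with distribution function
\[
g(a):=e^{\kappa(a-1)-3},\qquad a\le1+3/\kappa.
\]
Let $H=\{z:z_i\le\tau'\}$, where $i$ is uniform on $[d]$ and, given $i$, the offset $\tau'$ has density
\[
p_i(t):=\frac1{2\sigma}\int e^{-|t-x_i'|/\sigma}\,d\lambda(x').
\]
Define $\sR,\rho,w$ as in Lemma~\ref{lem:shallow}. Let $\Omega$ be the set of points within distance $1/\kappa$ of $\cX$. For $z\in\Omega$ and $x'\in\cX$ we have $\|z-x'\|^2\le1+3/\kappa$. Hence, on $\Omega$, we have $w(z)=\int g(\|z-x'\|^2)\,d\lambda(x')$ and
\begin{equation}\label{eq:rho}
\begin{aligned}
\rho(z,\tilde z)={}&\frac12\int\bigl|g(\|z-x'\|^2)-g(\|\tilde z-x'\|^2)\bigr|\,d\lambda(x')\\
&+\frac1{2d}\sum_{i=1}^d|z_i-\tilde z_i|\int_0^1p_i\bigl(z_i+t(\tilde z_i-z_i)\bigr)\,dt.
\end{aligned}
\end{equation}
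Lemma~\ref{lem:split} gives $|\partial_aF_1|\lesssim g'$, and also $|\partial_{z_i}c_2(z,y)|\lesssim p_i(z_i)$ on $\R^d$. Consequently every potential \eqref{eq:potential} satisfies
\begin{equation}\label{eq:lip}
|\phi(z)-\phi(\tilde z)|\lesssim\rho(z,\tilde z),\qquad z,\tilde z\in\Omega.
\end{equation}

\textbf{Step 2: points with $w\le\eps$.} At such points of $\cX$ we have $|c_1|\lesssim\eps$. There $\phi$ is within $O(\eps)$ of the uniformly bounded function $\phi_2(z):=\min_y\{c_0(y)+c_2(z,y)-\psi(y)\}$. Tile $\R^d$ by cubes $Q$ of side $\sigma$ and put
\[
v_Q:=\int e^{-\operatorname{dist}(x',Q)/\sigma}\,d\lambda(x'),\qquad\text{so that}\quad\sum_Qv_Q\lesssim1.
\]
On all cubes with $v_Q\le\eps$, the function $\phi_2$ is within $O(\eps)$ of the single number $\min_y\{c_0(y)-\psi(y)\}$. There are $O(1/\eps)$ other cubes. On each of them, rescaled to side one, Lemma~\ref{lem:bron} applies with $\beta\asymp v_Q$. The entropy of the potentials on $\cX\cap\{w\le\eps\}$ is thus at most a constant times
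\[
\sum_Q(v_Q/\eps)^{d/2}+\eps^{-1}\log(e/\eps)\lesssim\eps^{-(d-1/2)}.
\]

\textbf{Step 3: needles.} Consider a ball $B$ with center $x_0$ and radius $\sqrt\tau\ge\frac12$. For $u\in[0,1]$, let $h_u$ be the homothety with center $x_0$ and ratio $\theta_u=1-u/(\kappa\sqrt\tau)\in[0,1]$. It moves each point of $B$ by at most $1/\kappa$. The \emph{needle} of $z\in\partial B$ is the segment $\{h_uz:0\le u\le1\}$, which has length $1/\kappa$. We only consider needles that meet $\cX$; these lie in $\Omega$. For $x'\in\cX$, the function $a(u)=\|h_uz-x'\|^2$ satisfies
\begin{equation}\label{eq:a}
|a'(u)|\le4/\kappa,\qquad a''(u)=2/\kappa^2.
\end{equation}
Thus $g(a(u))$, and with it $w$, varies by a factor of at most $e^4$ along a needle. We claim that two needles of the same ball satisfy
\begin{equation}\label{eq:flow}
\rho(h_uz,h_u\tilde z)\le e^4\rho(z,\tilde z),\qquad0\le u\le1.
\end{equation}
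Let $\tilde a$ be the function $a$ for $\tilde z$. Since $\|z-x_0\|=\|\tilde z-x_0\|$, we have $a(u)-\tilde a(u)=\theta_u(a(0)-\tilde a(0))$. Together with
\[
|g(a)-g(\tilde a)|=\bigl(g(a)\vee g(\tilde a)\bigr)\bigl(1-e^{-\kappa|a-\tilde a|}\bigr),
\]
this proves the claim for the first term of \eqref{eq:rho}. For the second, $h_u$ does not increase coordinate differences, it moves each point of $[z,\tilde z]$ by at most $1/\kappa\le\sigma$, and $p_i$ changes by a factor of at most $e$ over a distance $\sigma$.

\textbf{Step 4: few needles suffice.} For $\omega=2^j\eps\le1$, $j\ge0$, let $\cX_\omega:=\{x\in\cX:\omega<w(x)\le2\omega\}$. Say that $B$ \emph{serves} $x$ if
\[
\tfrac14\le\|x-x_0\|^2\le\tau\le\|x-x_0\|^2+1/\kappa.
\]
In that case $0\le\sqrt\tau-\|x-x_0\|\le1/\kappa$, so $x$ lies on the needle of its radial projection to $\partial B$. Since $g(a+1/\kappa)=e\,g(a)$, it follows from \eqref{eq:kappa} that for $x\in\cX_\omega$,
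\[
\Prob(B\text{ serves }x)\ge(e-1)\bigl(w(x)-\eps/3\bigr)\ge\omega.
\]
The sets $\{(x_0,\tau):B\text{ serves }x\}$ are cut out by three quadratic inequalities, so their VC dimension is bounded in terms of $d$. By the $\eps$-net theorem \cite{HW}, there is $M\lesssim\omega^{-1}\log(e/\omega)$ such that, with probability at least $2/3$, every point of $\cX_\omega$ is served by one of $M$ independent balls $B_1,\dots,B_M$.

Let $Z_B$ be a maximal $\eps$-separated subset of the radial projections of the points of $\cX_\omega$ served by $B$, chosen greedily along a fixed ordering of $\cX$. By Step~3, $w\le2e^4\omega$ on $Z_B$, so Lemma~\ref{lem:shallow} gives $\E|Z_B|\lesssim\omega\eps^{1-d}$. By Markov's inequality we can fix balls $B_1,\dots,B_M$ that serve all of $\cX_\omega$ and satisfy
\begin{equation}\label{eq:count}
\sum_{i=1}^M|Z_{B_i}|\lesssim\eps^{1-d}\log(e/\omega).
\end{equation}
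Each $x\in\cX_\omega$ equals $h_uz$ for one of these balls $B_i$, where $\rho(z,\tilde z)<\eps$ for some $\tilde z\in Z_{B_i}$. By \eqref{eq:lip} and \eqref{eq:flow}, $|\phi(x)-\phi(h_u\tilde z)|\lesssim\eps$. So it suffices to cover the potentials on the needles counted in \eqref{eq:count}. These needles do not depend on $\gamma$ or $\psi$.

\textbf{Step 5: summation.} On such a needle, Lemma~\ref{lem:split} and \eqref{eq:a} bound the first two $u$-derivatives of $c_1$ by $O(\omega)$. Those of $c_2$ are $O((\kappa\sigma)^{-1})=O(\eps^{1/8})$, and $\phi$ is uniformly bounded. Apply Lemma~\ref{lem:bron} in dimension one to each needle. The total entropy is at most a constant times
\[
\sum_\omega\eps^{1-d}\log(e/\omega)\Bigl[(\omega/\eps)^{1/2}+\eps^{-7/16}+\log(e/\eps)\Bigr]\lesssim\eps^{-(d-1/2)},
\]
because $\sum_\omega\omega^{1/2}\log(e/\omega)\lesssim1$ and $\sum_\omega\log(e/\omega)\lesssim\log^2(e/\eps)$. The sets $\cX_\omega$ and the set of Step~2 cover $\cX$.
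\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Insert Proposition~\ref{prop:all} or Proposition~\ref{prop:one} into Proposition~\ref{prop:reduction}. For $d\ge3$ we have $s\ge5/2$, so $n^{-1/s}$ absorbs $n^{-1/2}\log^2(en)$.
\end{proof}

\section{Lower bound}\label{sec:lower}

We first bound the error from below for certain kernels on a finite set, and then obtain these kernels as limits of Euclidean GW integrands. Anchor points and a dominant atom also appear in the fixed-order lower bound of \cite{LOW2}. Here the number of anchors grows with $n$, and a union bound over couplings spares us from identifying how they are matched. Throughout, $n$ is large in terms of $d$ and $L$.

\subsection{A finite model}

For an integer $m$, set
\[
(d_0,S):=
\begin{cases}
\bigl(d,\ \{1\}\bigr), & L=\infty,\\[1mm]
\Bigl(d-1,\ \bigl\{\tfrac12+\tfrac{j}{2\lceil\sqrt m\rceil}:1\le j\le\lceil\sqrt m\rceil\bigr\}\Bigr), & L<\infty,
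\end{cases}
\]
and
\[
T:=[m]^{d_0}\times S,\qquad A:=[d_0]\times[2m],\qquad o:=(1,2m+1),\qquad V:=T\sqcup A\sqcup\{o\}.
\]
Choose the least $m$ with $|T|\ge4n$. Then $|V|\lesssim n$ and $m\asymp n^{1/s}\le n^{2/5}$, and our goal is an error of order $1/m$. Let $\lambda$ give mass $3/4$ to $o$ and spread mass $1/8$ uniformly over each of $T$ and $A$. We call $T$ and $A\cup\{o\}$ the two \emph{sides} of $V$.

Define an amplitude by $t(x)=t$ for $x=(v,t)\in T$, by $t(x)=1/4$ on $A$, and by $t(o)=1$. Let $K$ be the symmetric kernel on $V$ that vanishes on pairs from the same side and satisfies
\[
K(x,x')=t(x)\,t(x')\,\1_{\{v_i\le l\}},\qquad x=(v,t)\in T,\quad x'=(i,l)\in A\cup\{o\}.
\]
Thus $K(x,o)=t(x)>1/2$ for $x\in T$, and all other nonzero entries lie in $(1/8,1/4]$.

Let $\widehat\lambda,\widehat\lambda'$ be the empirical measures of two independent samples of size $n$ from $\lambda$. Let $\mathcal G$ be the event that both give every point of $A\cup\{o\}$ its $\lambda$-mass up to a factor $1\pm m^{-1/2}$. By Chernoff's bound, $\Prob(\mathcal G^c)\lesssim me^{-cn/m^2}\to0$.

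\begin{definition}\label{def:sep}
A function $\Psi$ on $(V\times V)^2$ with $0\le\Psi\lesssim1$ is \emph{separating} if, for all $x,x'\in V$ and all $y=(v,t)$, $\tilde y=(\tilde v,\tilde t)$ in $T$,
\[
\Psi(x,y;x',y')+\Psi(x,\tilde y;x',y')\gtrsim
\begin{cases}
(t-\tilde t)^2, & y'=o,\\
(\tilde v_i-v_i)^{-1}, & y'=(i,l)\text{ with }v_i\le l<\tilde v_i.
\end{cases}
\]
A \emph{marginal functional} is one of the form $\MGW(\alpha,\beta)=\iint f\,d\alpha\,d\alpha+\iint f'\,d\beta\,d\beta$, where $f,f'$ are functions on $V^2$ with $|f|,|f'|\lesssim1$.
\end{definition}

\begin{proposition}\label{prop:model}
Let $\Gamma$ be a kernel on $(V\times V)^2$, let $\Psi$ be separating, and let $\MGW$ be a marginal functional. Suppose that $\DGW_\Gamma(\lambda,\lambda)\le\MGW(\lambda,\lambda)$ and that, on $\mathcal G$,
\begin{equation}\label{eq:certificate}
\iint\Gamma\,d\pi\,d\pi\ge\MGW(\widehat\lambda,\widehat\lambda')+\frac12\iint\Psi\,d\pi\,d\pi-o(1/m)
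\qquad\text{for all }\pi\in\Pi(\widehat\lambda,\widehat\lambda').
\end{equation}
Then $\E|\DGW_\Gamma(\widehat\lambda,\widehat\lambda')-\DGW_\Gamma(\lambda,\lambda)|\gtrsim1/m$.
\end{proposition}

\begin{proof}
A bounded $V$-statistic has error $O(n^{-1/2})=o(1/m)$ in $L^1$. Hence it suffices to prove that $\DGW_\Psi(\widehat\lambda,\widehat\lambda')\gtrsim1/m$ with probability tending to one. In this proof, $c_\gamma$ is formed with the kernel $\Psi$.

On $\mathcal G$, each point of $A$ has $\widehat\lambda'$-mass of order $1/m$, and $o$ has mass of order one. Distinct elements of $S$ differ by at least a constant times $m^{-1/2}$. Integrating Definition~\ref{def:sep}, we find a deterministic $\eps\asymp1/m$ such that on $\mathcal G$,
\begin{equation}\label{eq:sep}
c_\pi(x,y)+c_\pi(x,\tilde y)\ge\eps
\qquad\text{for all }\pi\in\Pi(\widehat\lambda,\widehat\lambda'),\ x\in V,\text{ and distinct }y,\tilde y\in T.
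\end{equation}
Fix an $\eps/8$-net of $\{c_\gamma:\gamma\in\cP(V^2)\}$ as in Lemma~\ref{lem:costs}. Let $\mathcal C$ consist of those members $c$ for which each $x\in V$ has at most one $y\in T$ with $c(x,y)\le\eps/4$. The set $\mathcal C$ is deterministic, and $\log|\mathcal C|\lesssim m^2\log^2n=o(n)$. By \eqref{eq:sep}, on $\mathcal G$ each $c_\pi$ is within $\eps/8$ of a member of $\mathcal C$.

For $c\in\mathcal C$, let $U_c$ be the set of $y\in T$ such that $c(x,y)>\eps/4$ for every $x$ in the first sample. It omits at most $n$ points of $T$, so $\lambda(U_c)\ge3/32$. It is also independent of the second sample. By Hoeffding's inequality, $\widehat\lambda'(U_c)\ge1/16$ for all $c\in\mathcal C$, except with probability $|\mathcal C|e^{-n/512}\to0$. On this event and $\mathcal G$, take any $\pi\in\Pi(\widehat\lambda,\widehat\lambda')$ and a corresponding $c$. Then
\[
\iint\Psi\,d\pi\,d\pi\ge\int_{V\times U_c}c_\pi\,d\pi\ge\frac\eps8\cdot\frac1{16}.\qedhere
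\]
\end{proof}

The hypotheses of the proposition hold, in particular, if
\begin{equation}\label{eq:pointwise}
\Gamma(x,y;x',y')=f(x,x')+f'(y,y')+\Psi(x,y;x',y'),\qquad\Psi(x,x;x',x')=0,
\end{equation}
with $|f|,|f'|\lesssim1$ and $\Psi$ separating. Indeed, the diagonal coupling of $\lambda$ with itself then costs $\MGW(\lambda,\lambda)$.

\subsection{Euclidean realization}

Call $\Gamma$ \emph{attainable in dimensions $(d,d')$} if it is a limit of kernels
\[
F_{r,k}\bigl(\|\iota(x)-\iota(x')\|^2,\|\iota'(y)-\iota'(y')\|^2\bigr),\qquad(r,k)\in I,
\]
where $\iota:V\to\R^d$ and $\iota':V\to\R^{d'}$ have images of diameter at most one. The limit is taken with $n$, and hence $V$, fixed. Every coupling of $\iota_\#\alpha$ and $\iota'_\#\beta$ lifts to a coupling of $\alpha$ and $\beta$. So, for an approximation within $\delta$,
\[
\bigl|\DGW_{r,k}(\iota_\#\alpha,\iota'_\#\beta)-\DGW_\Gamma(\alpha,\beta)\bigr|\le\delta\qquad\text{for all }\alpha,\beta\in\cP(V).
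\]
Taking $\delta=1/n$, $\mu=\iota_\#\lambda$ and $\nu=\iota'_\#\lambda$, we see that it remains to find an attainable kernel to which Proposition~\ref{prop:model} applies.

\begin{lemma}\label{lem:realize}
For every $\delta>0$ and all sufficiently large $\kappa$, there is $\jmath_\kappa:V\to\R^{d_0+1}$, with image of diameter at most one, such that $\bigl|\|\jmath_\kappa(x)-\jmath_\kappa(x')\|^\kappa-K(x,x')\bigr|\le\delta$ on $V^2$.
\end{lemma}

\begin{proof}
Fix $\Lambda>1$. For $x=(v,t)\in T$ and $x'=(i,l)\notin T$, define vectors $\xi=(\Lambda^{2v_1},\dots,\Lambda^{2v_{d_0}})$ and $\zeta=\Lambda^{-2l-1}e_i$ in $\R^{d_0}$, and put
\[
\jmath_\kappa(x)=\Bigl(\frac{\xi}{\sqrt\kappa},\ \frac{\frac12\|\xi\|^2-\log t(x)}{\kappa}\Bigr),
\qquad
\jmath_\kappa(x')=\Bigl(\frac{\zeta}{\sqrt\kappa},\ 1-\frac{\frac12\|\zeta\|^2-\log t(x')}{\kappa}\Bigr).
\]
As $\kappa\to\infty$, distances within a side tend to zero, while
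\[
\|\jmath_\kappa(x)-\jmath_\kappa(x')\|^2=1-\frac2\kappa\Bigl(\Pair{\xi}{\zeta}-\log\bigl(t(x)t(x')\bigr)\Bigr)+O_{m,\Lambda}(\kappa^{-2}).
\]
The bracket is positive, so the diameter is eventually at most one. The $\kappa$-th power of the distance tends to $t(x)t(x')\exp(-\Lambda^{2(v_i-l)-1})$. This is within $\delta/2$ of $K(x,x')$ once $\Lambda$ is large.
\end{proof}

We shall also use that, as $r\to\infty$,
\begin{equation}\label{eq:product}
\Bigl(P-\frac u{2r}\Bigr)^{2r}-P^{2r}e^{-u}\longrightarrow0
\quad\text{uniformly for }P\in[0,1]\text{ and bounded }u\ge0.
\end{equation}
Indeed, both terms tend to zero when $P\le1-r^{-1/2}$, and otherwise one can factor out $P^{2r}$.

\subsection{Completion of the proof}

If $L=\infty$, then $I$ contains a sequence along which both $r$ and $k$ tend to infinity. If $L<\infty$ and $k$ is unbounded on $I$, it contains a sequence with $r\le L$ fixed and $k\to\infty$. In the remaining case it contains a sequence with $k\le L$ fixed and $r\to\infty$. We treat these three cases in turn.

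\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
\textbf{Case 1: $r,k\to\infty$.} Here $d_0=d$. Put $G=\1_{\{K>0\}}$ and
\[
\Gamma(x,y;x',y')=\bigl(1-G(x,x')\bigr)K(y,y').
\]
Choose linearly independent unit vectors $u_1,\dots,u_d\in\R^d$ at mutual distances at most $1/2$. Define $\xi_v$ by $\Pair{\xi_v}{u_i}=v_i$ for all $i$. For $\Lambda>1$, associate with $x=(v,1)\in T$ and $x'=(i,l)\notin T$ the points
\[
\bar x=\frac\Lambda k\,\xi_v,\qquad\bar x'=\Bigl(1+\frac\Lambda k\bigl(l+\tfrac12\bigr)\Bigr)u_i.
\]
As $k\to\infty$, the quantity $\|\bar x-\bar x'\|^{2k}$ tends to $e^{\Lambda(2(l-v_i)+1)}$ for such a pair, and to $0$ for two points on the same side. Hence $\exp(-\|\bar x-\bar x'\|^{2k})\to1-G(x,x')$ on $V^2$ when first $k\to\infty$ and then $\Lambda\to\infty$. Take $\iota(x)=(2r)^{-1/(2k)}\bar x$ and $\iota'=\jmath_{4kr}$. For fixed $\Lambda$ we have $\|\iota(x)-\iota(x')\|^{2k}\to0$, so the image of $\iota$ eventually has diameter less than one. By \eqref{eq:product} and Lemma~\ref{lem:realize}, $\Gamma$ is attainable in dimensions $(d,d+1)$.

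Let $\Psi=\Gamma+\frac18G(x,x')-\frac18G(y,y')$. The nonzero values of $K$ are now $1/4$ and $1$. So $\Psi=0$ when $G(x,x')=G(y,y')$, and $\Psi\ge1/8$ otherwise. Thus $\Psi$ is separating and \eqref{eq:pointwise} holds.

\medskip
\textbf{Case 2: $r$ fixed, $k\to\infty$.} Here $d_0+1=d$. We compare a configuration with a rescaled copy of itself, in the spirit of the lower bounds in \cite{MNW,ZhangEtAl}. With $\iota=\jmath_{2k}$ and $\iota'=2^{-1/(2k)}\jmath_{2k}$, the kernel
\[
\Gamma(x,y;x',y')=\bigl(K(x,x')-\tfrac12K(y,y')\bigr)^{2r}
\]
is attainable in dimensions $(d,d)$. Write $P=K(x,x')$, $Q=K(y,y')$ and $h=P-Q$. Then $\Gamma=4^{-r}(2P^{2r}-Q^{2r})+\Psi$, where
\[
4^r\Psi=(P+h)^{2r}+(P-h)^{2r}-2P^{2r}=2\sum_{j=1}^r\binom{2r}{2j}P^{2r-2j}h^{2j}\ge h^2\,(P\vee|h|)^{2r-2}.
\]
Clearly $\Psi=0$ when $h=0$. If $y\in T$ and $y'=o$, then $Q=t(y)>1/2$, so $P\vee|h|\ge1/4$ and $\Psi\gtrsim(P-t(y))^2$. Adding this for $y$ and $\tilde y$ gives the first condition of Definition~\ref{def:sep}. In the second condition the two values of $Q$ differ by at least $1/8$, so one of them has $|h|\ge1/16$. Again \eqref{eq:pointwise} holds.

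\medskip
\textbf{Case 3: $k$ fixed, $r\to\infty$.} Again $d_0+1=d$. The second space now supplies only a smooth function of distance, and we use it to build a discrete Hilbert kernel. For $y=(v,t)\in T$, set
\[
Z(y,o):=11+t,\qquad Z(y,(i,l)):=\frac{\1_{\{l<v_i+m\}}}{2(l-v_i)+1}\quad\text{for }(i,l)\in A.
\]
The sums $\sum_{y'\notin T}Z(y,y')^2$ are bounded by an absolute constant. So there is $\eta>0$, depending only on $k$, for which the numbers $\beta(y,y')$ near zero defined by $\exp(-(1+\beta)^k)=e^{-1}-\eta Z$ satisfy $\sum_{y'}\beta(y,y')^2\le1/4$. Let $e_{y'}$ ($y'\notin T$), $e_*$, $e_{**}$ be an orthonormal basis of $\R^{d'}$, where $d'=|A|+3$. Put
\[
\bar y'=\tfrac12e_{y'}+\tfrac1{\sqrt2}e_*\quad(y'\notin T),
\qquad
\bar y=-\sum_{y'\notin T}\beta(y,y')e_{y'}+b_ye_{**}\quad(y\in T),
\]
with $b_y$ chosen so that $\|\bar y\|=1/2$. Then $\|\bar y-\bar y'\|^2=1+\beta(y,y')$ across the sides, and distances within a side are at most one. Thus the formula $\exp(-\|\bar y-\bar y'\|^{2k})=e^{-1}-\eta Z(y,y')$ extends $Z$ to a bounded symmetric kernel on $V$, with $Z\le0$ within each side. Take $\iota=\jmath_{4kr}$ and $\iota'(y)=(2r)^{-1/(2k)}\bar y$. By \eqref{eq:product}, the kernel
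\[
\Gamma(x,y;x',y')=K(x,x')\bigl(e^{-1}-\eta Z(y,y')\bigr)
\]
is attainable in dimensions $(d,d')$.

To construct $\Psi$, let $\chi(u):=(11u+\frac12u^2-4)\1_{\{u>1/2\}}$, and note that $\chi(u)\ge u+1$ for $u>1/2$. Let $\theta(x):=t(x)/4$ on $T$ and $\theta(x):=1/4$ elsewhere. For every pair $(x,x')$, either $K(x,x')>1/2$ or $K(x,x')\le\theta(x)\le1/4$. Define
\[
W(x,y;y'):=
\begin{cases}
4+\frac12t(y)^2, & y\in T,\ y'=o,\\
\theta(x)Z_+(y,y'), & y\in T,\ y'\in A,\\
0, & \text{otherwise}.
\end{cases}
\]
Abbreviating $K=K(x,x')$ and $Z=Z(y,y')$, put
\[
\Psi_0:=\chi(K)-KZ+W(x,y;y')+W(x',y';y).
\]
This kernel is symmetric, and it is nonnegative when $y,y'$ are on the same side. For $y\in T$ and $y'\notin T$, direct substitution gives the following values.
\[
\begin{array}{c|cc}
\Psi_0 & K>1/2 & K\le\theta(x)\\ \hline
y'=o & \frac12(K-t(y))^2 & \ge1\\[1mm]
y'\in A & \ge1 & (\theta(x)-K)Z_++KZ_-
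\end{array}
\]
Hence $\Psi_0\ge0$, and $\Psi_0=0$ when $x=y$ and $x'=y'$. The first row gives the first condition of Definition~\ref{def:sep}. If $y'=(i,l)$ with $v_i\le l<\tilde v_i$, then both $Z(y,y')$ and $-Z(\tilde y,y')$ are at least $1/(2(\tilde v_i-v_i))$. As $\theta\ge1/8$, the second row gives the second condition. So $\Psi:=\eta\Psi_0$ is separating.

For any coupling $\pi$,
\[
\iint\Gamma\,d\pi\,d\pi=\iint\bigl(e^{-1}K-\eta\chi(K)+\Psi-2\eta W\bigr)\,d\pi\,d\pi.
\]
The number
\[
\bar Z:=\int_AZ_+(y,y')\,d\lambda(y')=\frac1{16m}\sum_{j=0}^{m-1}\frac1{2j+1}\lesssim\frac{\log(em)}m
\]
does not depend on $y\in T$. Therefore the diagonal coupling of $\lambda$ with itself costs $\MGW(\lambda,\lambda)$, where $\MGW$ is the marginal functional
\[
\MGW(\alpha,\alpha'):=\iint\bigl(e^{-1}K-\eta\chi(K)\bigr)d\alpha\,d\alpha
-2\eta\,\alpha'(\{o\})\int_T\bigl(4+\tfrac12t^2\bigr)d\alpha'-2\eta\bar Z\int_T\theta\,d\alpha.
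\]
Now work on $\mathcal G$ and let $\pi\in\Pi(\widehat\lambda,\widehat\lambda')$. The part of $\iint W\,d\pi\,d\pi$ with $y'\in A$ is at most
\[
(1+m^{-1/2})\bar Z\int_{V\times T}\theta(x)\,d\pi(x,y)
\le\bar Z\int_T\theta\,d\widehat\lambda+\bar Z\,\pi(T^c\times T)+o(1/m).
\]
Moreover $\pi(\{(o,o)\})\ge\widehat\lambda(\{o\})+\widehat\lambda'(\{o\})-1\ge1/3$. For $x\notin T$ and $y\in T$, the table gives $\Psi_0(x,y;o,o)\ge1$. Hence $\pi(T^c\times T)\le3\iint\Psi_0\,d\pi\,d\pi$, and
\[
\iint\Gamma\,d\pi\,d\pi\ge\MGW(\widehat\lambda,\widehat\lambda')+(1-6\bar Z)\iint\Psi\,d\pi\,d\pi-o(1/m).
\]
Since $\bar Z\to0$, this proves \eqref{eq:certificate}.

\medskip
In all three cases, Proposition~\ref{prop:model} gives an expected error of at least a constant times $1/m\asymp n^{-1/s}$ for one order in $I$.
\end{proof}

\appendix

\section{Packing lemmas for random ranges}\label{app:packing}

We use two standard facts from \cite[Chapters 5 and 6]{Matousek}. First, $m$ polynomials of degree at most two on $\R^d$ have $O_d(m^d)$ sign patterns. Second, by the upper bound theorem, an intersection of $m$ half-spaces in $\R^j$ has $O_j(1+m^{\lfloor j/2\rfloor})$ faces.

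\begin{proof}[Proof of Lemma~\ref{lem:packing}]
By the first fact, the set of patterns of any list of ranges has VC dimension at most some $v=v(d)$. Haussler \cite{Haussler} proved that a random vector $(U_i)$ supported on a set of binary vectors of VC dimension at most $v$ satisfies $\sum_i\E\Var(U_i\mid U_j,\,j\ne i)\le v$.

Take $m+1$ independent ranges, let $z$ be uniform on $Z$, and put $U_i=\1_{\{z\in\sR_i\}}$. Apply the inequality conditionally on the ranges. By exchangeability, the term $i=m+1$ has mean at most $v/(m+1)$. The first $m$ ranges divide $Z$ into $N$ classes of equal pattern. On a class with $b$ points, the variance of $U_{m+1}$, averaged over $\sR_{m+1}$, is
\[
\frac1{2b^2}\sum_{z,\tilde z}\rho(z,\tilde z)\ge\frac\eps2\Bigl(1-\frac1b\Bigr).
\]
Weighting the classes by $b/|Z|$ gives $\frac\eps2(1-\E N/|Z|)\le v/(m+1)$. With $C_d=4v$ we obtain $\E N\ge|Z|/2$. Finally, $N\lesssim_dm^d$.
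\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shallow}]
Let $m$ be as in Lemma~\ref{lem:packing}, put $\ell=\lceil4m\omega\rceil\lesssim_d\omega/\eps$, and draw independent ranges $\sR_0,\dots,\sR_m$. The \emph{depth} of a point is the number of balls in this list that do not contain it. If $\sR_i$ is a ball, let $N_i$ be the number of patterns of points of $\partial\sR_i$ with depth at most $\ell$. Otherwise let $N_i=0$.

Condition on $\sR_0=B$. Each point of $Z_B$ has expected depth at most $m\omega$, so on average at most $|Z_B|/4$ of them have depth above $\ell$. Lemma~\ref{lem:packing} then gives $\E[N_0\mid\sR_0=B]\ge|Z_B|/4$. Since $\sR_0$ is a ball with probability $1/2$, exchangeability yields
\[
\E|Z_B|\le8\,\E N_0=\frac8{m+1}\,\E\sum_iN_i.
\]
It thus suffices to prove that, almost surely,
\begin{equation}\label{eq:facets}
\sum_iN_i\lesssim_d\ell\,m^{d-1}.
\end{equation}
For this we may assume $\ell\le m+1$.

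\textbf{Step 1: charging patterns to points.} By the density assumptions and Sard's theorem, the boundaries $\partial\sR_i$ almost surely meet transversally. In particular, at most $d$ of them pass through any point. If an index set $J$ includes a ball, then $\Sigma_J:=\bigcap_{i\in J}\partial\sR_i$ is empty or a round sphere of dimension $d-|J|$. Fix a linear height function that is nonconstant on each such sphere of positive dimension.

For each ball $\sR_i$ and each pattern counted by $N_i$, let $U\subset\partial\sR_i$ be the set of points with that pattern, and charge a lowest point $z$ of $\overline U$. Let $J\ni i$ index the boundaries through $z$. The pattern agrees with that of $z$ outside $J$. So $z$ has depth at most $\ell$ and is charged at most $d2^d$ times. By transversality, the ranges indexed by $J$ are coordinate half-spaces in a chart around $z$, and hence $\overline U$ contains a neighborhood of $z$ in $\Sigma_J$. If $|J|<d$, it follows that $z$ is the unique lowest point of $\Sigma_J$. There are $O_d(m^{d-1})$ such points.

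\textbf{Step 2: counting vertices.} It remains to count the points of depth at most $\ell$ that lie on $j\ge1$ spheres and $d-j$ hyperplanes. Fix the hyperplanes, in $O_d(m^{d-j})$ ways, and identify their intersection with $\R^j$. Following Clarkson and Shor \cite{CS}, retain each ball independently with probability $p=1/(2\ell)$, and let $m'$ be the number retained. Say that one of our points \emph{survives} if its $j$ defining balls are retained and it belongs to every retained ball. This has probability at least $p^j(1-p)^\ell\ge p^j/2$.

If $j=1$, a survivor is an endpoint of an intersection of intervals, so there are at most two. If $j\ge2$, the lifting $z\mapsto(z,\|z\|^2)$ turns the retained balls into half-spaces of $\R^{j+1}$. Each survivor lifts to a point on an edge of their intersection, and an edge meets the paraboloid at most twice. Since $\lfloor(j+1)/2\rfloor\le j-1$ for $j\ge2$, in all cases there are $O_d((1+m')^{j-1})$ survivors. Taking expectations, the number of our points in this copy of $\R^j$ is at most a constant times
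\[
p^{-j}\bigl(1+p(m+1)\bigr)^{j-1}\lesssim_d\ell\,m^{j-1}.
\]
Summing over the hyperplanes and over $j$ proves \eqref{eq:facets}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bronshtein} E.~M. Bronshtein, \emph{$\varepsilon$-entropy of convex sets and functions}, Siberian Math. J. \textbf{17} (1976).

\bibitem{CS} K.~L. Clarkson and P.~W. Shor, \emph{Applications of random sampling in computational geometry, II}, Discrete Comput. Geom. \textbf{4} (1989).

\bibitem{DEG} K. Dutta, E. Ezra, and A. Ghosh, \emph{Two proofs for shallow packings}, Discrete Comput. Geom. \textbf{56} (2016).

\bibitem{Haussler} D. Haussler, \emph{Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension}, J. Combin. Theory Ser. A \textbf{69} (1995).

\bibitem{HW} D. Haussler and E. Welzl, \emph{$\varepsilon$-nets and simplex range queries}, Discrete Comput. Geom. \textbf{2} (1987).

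\bibitem{HSM} S. Hundrieser, T. Staudt, and A. Munk, \emph{Empirical optimal transport between different measures adapts to lower complexity}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{60} (2024).

\bibitem{Laskowski} M.~C. Laskowski, \emph{Vapnik--Chervonenkis classes of definable sets}, J. London Math. Soc. (2) \textbf{45} (1992).

\bibitem{LOW1} P.~K. Leung, R. Okada, and S.~L.-H. Wong, \emph{Sample complexity for the 2-Gromov--Wasserstein distance}, arXiv:2607.27514 (2026).

\bibitem{LOW2} P.~K. Leung, R. Okada, and S.~L.-H. Wong, \emph{The rate of convergence of empirical $(p,q)$-Gromov--Wasserstein distances}, arXiv:2611.26499 (2026).

\bibitem{MNW} T. Manole and J. Niles-Weed, \emph{Sharp convergence rates for empirical optimal transport with smooth costs}, Ann. Appl. Probab. \textbf{34} (2024).

\bibitem{Matousek} J. Matou\v sek, \emph{Lectures on Discrete Geometry}, Springer, 2002.

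\bibitem{Memoli} F. M\'emoli, \emph{Gromov--Wasserstein distances and the metric approach to object matching}, Found. Comput. Math. \textbf{11} (2011).

\bibitem{Mustafa} N.~H. Mustafa, \emph{A simple proof of the shallow packing lemma}, Discrete Comput. Geom. \textbf{55} (2016).

\bibitem{Paliy} V. Paliy, \emph{Empirical convergence of even-order Gromov--Wasserstein functionals}, arXiv:2605.11108 (2026).

\bibitem{vdVW} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\bibitem{Wilkie} A.~J. Wilkie, \emph{Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}, J. Amer. Math. Soc. \textbf{9} (1996).

\bibitem{ZhangEtAl} Z. Zhang, Z. Goldfeld, Y. Mroueh, and B.~K. Sriperumbudur, \emph{Gromov--Wasserstein distances: entropic regularization, duality and sample complexity}, Ann. Statist. \textbf{52} (2024).

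\end{thebibliography}

\end{document}
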